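# Online Filtering with an Unknown Pseudo-Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearest neighbor filter calls a document relevant if it lies close to some earlier relevant document. We study how many mistakes it takes to compete with the best such filter when its pseudo-metric, a quadratic form of Frobenius norm at most $F$ with threshold $b$, is unknown. The feedback never says which earlier document was the close one. We show that the optimal number of mistakes on $T$ documents is of order $\min\{T,\ F^2\ln T,\ \exp(\Theta(F^2/b^2))\}$. The middle term is attained by a vote among copies of the pseudo-metric online learning algorithm (POLA). It is out of reach for deterministic algorithms that keep a single pseudo-metric: whatever their update rule, they can be made to err on a constant fraction of an exponentially long stream. Under the learning-with-errors assumption it is also out of reach in polynomial time, even for targets of rank two. On the positive side, if the topic has $N$ clusters and the largest eigenvalue of the target is $O(b)$, a kernel Perceptron makes only $(1+F^2/b^2)\,\mathrm{poly}(N)$ mistakes.

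## 1. Introduction

A metric is usually learned so that a nearest neighbor rule can use it. The guarantees of online metric learning, however, concern predictions on *pairs*. POLA (Shalev-Shwartz et al., 2004) makes $O(F^2)$ mistakes on pairs labeled similar or dissimilar, and later analyses also measure a loss on pairs (Davis et al., 2007; Jain et al., 2008; Wang et al., 2013). In their last experiment, Shalev-Shwartz et al. used POLA differently. They filtered a stream of news documents, accepting a document when its learned distance to the nearest earlier relevant document fell below the threshold. Their theorem does not cover this task. A topic may drift or have many parts, so two relevant documents need not be similar. When the filter misses a document, it learns only that *some* distance should have been smaller.

We ask whether a learned filter can compete with the best filter in hindsight. To our knowledge this question has not been studied. The table gives our answer for streams that some filter classifies with a margin. Its first row follows directly from the analysis of POLA and is included for comparison.

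| Setting | Number of mistakes |
|---|---|
| The close document is revealed after each miss | $O(F^2)$ |
| Best algorithm | $\Theta(\min\{T,\ F^2\ln T,\ e^{\Theta(F^2/b^2)}\})$ |
| Best deterministic algorithm with one pseudo-metric | $\Theta(\min\{T,\ e^{\Theta(F^2/b^2)}\})$ |
| Polynomial time, assuming learning with errors is hard | not bounded by $\mathrm{poly}(F)\,T^{1-\epsilon}$ |

Thus the hidden neighbor costs a factor of $\ln T$ until an exponential ceiling is reached. For a filter of the form used with POLA, no deterministic update rule improves the order of the trivial bound before that ceiling. We also identify a tractable case: topics with few clusters under a target with a moderate largest eigenvalue.

The closest earlier problem is multiple-instance learning (Dietterich et al., 1997), since the differences between a document and its predecessors form a bag with a single label. For i.i.d. bags, Sabato and Tishby (2012) showed that sample complexity grows only logarithmically or polylogarithmically with the bag size. Our bags are tied to each other, because every relevant document joins all later bags. This produces the ceiling, and it is the obstacle that our lower bounds must overcome. Online nearest neighbor rules have been analyzed for a fixed metric (Dasgupta & So, 2023). Kuzborskij and Cesa-Bianchi (2017) learn a metric during nonparametric regression, with regret polynomial in $T$. Finally, a topic with $N$ clusters is a union of $N$ half-spaces in the space of quadratic features. The general margin bounds of Klivans and Servedio (2008) apply there, but give a power of $F$ that grows with $N$. Our bound stays quadratic in $F$.

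Several of our tools are borrowed. The vote uses weighted majority (Littlestone & Warmuth, 1994) and the device of splitting a learner over its possible feedback (Auer & Long, 1999; Ben-David et al., 2009). The adversary against a single pseudo-metric is in the spirit of Angluin (1990). Deriving hardness of learning from the decryption rule of Regev (2009) is due to Klivans and Sherstov (2009). Our kernel is built from the soft neighbor weights of Goldberger et al. (2004).

Sec. 2 defines the problem. Sec. 3 presents two algorithms, which are analyzed in Sec. 4. Sec. 5 proves the matching lower bounds, and Sec. 6 treats polynomial time algorithms.

## 2. Problem Setting

Documents are vectors in the unit ball of $\mathbb{R}^n$, where $n$ is unrestricted. For $A\succeq0$ let $d_A^2(\mathbf x,\mathbf x')=(\mathbf x-\mathbf x')^tA(\mathbf x-\mathbf x')$. The learner starts with one relevant document $\mathbf x_0$, called the seed. On round $\tau$ it receives $\mathbf x_\tau$, makes a prediction, and is told $y_\tau=+1$ (relevant) or $y_\tau=-1$ (irrelevant). A mistake is a *miss* if $y_\tau=+1$ and a *false alarm* otherwise.

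Let $P_\tau$ be the set of relevant documents seen before round $\tau$, including the seed, and define
$$D_\tau(A)=\min_{\mathbf p\in P_\tau}d_A^2(\mathbf x_\tau,\mathbf p)\ .$$
The *filter* $(A,b)$ accepts $\mathbf x_\tau$, that is, predicts that it is relevant, iff $D_\tau(A)\le b$. A stream is *separable* by $(A^\star,b)$ if

(i) every relevant $\mathbf x_\tau$ has $D_\tau(A^\star)\le b-1$, and

(ii) $d^2_{A^\star}(\mathbf x,\mathbf p)\ge b+1$ for every irrelevant $\mathbf x$ and every relevant $\mathbf p$ in the stream.

Consider the streams of at most $T$ rounds that are separable by some $(A^\star,b)$ with $\|A^\star\|_{\mathrm F}\le F$. We write $M(F,b,T)$ for the smallest worst-case expected number of mistakes that a randomized algorithm can achieve on them. The stream is fixed before the algorithm draws its random bits.

A *single-metric* algorithm chooses $(A_\tau,b_\tau)$ before it sees $\mathbf x_\tau$ and predicts with that filter. The choice may depend on the whole past, with no limit on norm or running time. We write $M_1(F,b,T)$ for the optimum over deterministic single-metric algorithms.

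Our main result is that there are absolute constants $c,C>0$ such that, whenever
$$b\ge2,\qquad F\ge100\,b,\qquad T\ge16\ ,\tag{1}$$
we have
$$c\min\{T,\,F^2\ln T,\,e^{cF^2/b^2}\}\le M\le C\min\{T,\,F^2\ln T,\,e^{CF^2/b^2}\}\ ,\tag{2}$$
$$c\min\{T,\,e^{cF^2/b^2}\}\le M_1\le C\min\{T,\,e^{CF^2/b^2}\}\ .\tag{3}$$
We do not determine the constant in the exponent.

## 3. Two Online Algorithms

### 3.1. Voting over the Hidden Neighbor

POLA maintains a pair $(A,b)$, which we initialize to $(0,1)$. On an example $(\mathbf x,\mathbf p,y)$ it suffers the hinge loss $\max\{0,\ 1-y(b-d_A^2(\mathbf x,\mathbf p))\}$. It then projects $(A,b)$ onto the set where this loss vanishes, and projects the result onto $\{A\succeq0,\ b\ge1\}$.

In filtering we do not know which $\mathbf p$ to supply. The algorithm of Fig. 1 tries all of them and pays for the guess in weight.

> **Input:** $\eta\in(0,1)$
>
> **Initialize:** a pool holding one copy of POLA, of weight $1$
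>
> **For** $\tau=1,2,\ldots$
>
> - Each copy predicts on $\mathbf x_\tau$ with its own filter
> - Output the weighted majority and get $y_\tau$
> - Replace each copy that erred, of weight $w$, by
>   - an unchanged copy of weight $(1-\eta)w$, and
>   - for each $\mathbf p\in P_\tau$, a copy updated on $(\mathbf x_\tau,\mathbf p,y_\tau)$, of weight $\eta^2w/|P_\tau|$

*Figure 1.* The voting filter.

### 3.2. Learning from False Alarms Only

A false alarm is unambiguous, since it exposes a pair that must be moved apart. The *one-sided filter* uses only this information. It starts from $A_1=0$ and predicts with the filter $(A_\tau,\frac12)$. After a false alarm it takes the nearest $\mathbf p\in P_\tau$, sets $\mathbf v=\mathbf x_\tau-\mathbf p$, and updates
$$A_{\tau+1}=A_\tau+\frac{1-\mathbf v^tA_\tau\mathbf v}{\|\mathbf v\|^4}\,\mathbf v\mathbf v^t\ .\tag{4}$$
On all other rounds the matrix is unchanged. This is a deterministic single-metric algorithm. It has no parameters and computes no eigenvectors.

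## 4. Analysis

Our first theorem covers inseparable streams as well as separable ones.

**Theorem 1** *Consider a stream with at most $m$ relevant documents, including the seed. Let $A^\star\succeq0$ and $b^\star\ge1$, let $L$ be the number of rounds with $y_\tau(b^\star-D_\tau(A^\star))<1$, and let $U=17(\|A^\star\|_{\mathrm F}^2+(b^\star-1)^2)$. Let $\pi_\tau$ be the fraction of the weight in Fig. 1 held by copies that err on round $\tau$. Then*
$$\sum_\tau\pi_\tau\le\frac{L}{(1-\eta)^2}+\frac{U\ln(m/\eta^2)}{\eta(1-\eta)}\ ,\tag{5}$$
*and the voting filter makes at most $2\sum_\tau\pi_\tau$ mistakes.*

We use the loss bound of POLA, specialized to the unit ball.

**Lemma 2** (Shalev-Shwartz et al., 2004, Thm. 1) *If $(A^\star,b^\star)$ has zero hinge loss on every example given to POLA, then the squared hinge losses of POLA sum to at most $U$.*

**Proof of Theorem 1:** Round $\tau$ multiplies the total weight by $1-\eta(1-\eta)\pi_\tau$. The final weight is therefore at most $\exp(-\eta(1-\eta)\sum_\tau\pi_\tau)$.

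For a lower bound we follow one line of descent from the initial copy. Suppose that the current copy errs on round $\tau$. If this is one of the $L$ exceptional rounds, we follow the unchanged child. Otherwise we follow the child updated with $\mathbf p$, chosen as follows.

- If $y_\tau=+1$, let $\mathbf p$ be nearest to $\mathbf x_\tau$ under $A^\star$. Its squared distance is at most $b^\star-1$ under $A^\star$. Under the copy's matrix it exceeds the copy's threshold.
- If $y_\tau=-1$, let $\mathbf p$ be nearest under the copy's matrix. Its squared distance under that matrix is at most the copy's threshold. Under $A^\star$ it is at least $b^\star+1$.

In both cases the target has zero loss on $(\mathbf x_\tau,\mathbf p,y_\tau)$ and the copy has loss at least $1$. By Lemma 2 the line contains at most $U$ updates, so it ends with weight at least $(1-\eta)^L(\eta^2/m)^U$. Comparing the two bounds and using $-\ln(1-\eta)\le\eta/(1-\eta)$ gives Eq. (5). The majority errs only when $\pi_\tau\ge\frac12$. ■

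On a separable stream, $\eta=\frac12$ gives at most $8U\ln(4m)$ mistakes, which is $O(F^2\ln T)$ under Eq. (1). The number of irrelevant documents plays no role. If the close document were revealed after each miss, we could run the line of descent alone and make at most $U$ mistakes.

Eq. (5) also bounds the expected number of mistakes of an algorithm that draws one copy by weight on each round. A *randomized* single-metric algorithm can therefore attain $O(F^2\ln T)$. If $U$ is known, copies with more than $U$ updates may be discarded, which leaves at most $(mT+1)^U$ of them.

The next theorem supplies the ceiling. It assumes nothing about distances between relevant documents.

**Theorem 3** *Suppose that $D_\tau(A^\star)\ge b>0$ whenever $y_\tau=-1$, and let $\Gamma=\|A^\star\|_{\mathrm F}^2/b^2$. Then the one-sided filter has at most $64\Gamma$ false alarms and at most $e^{87\Gamma}$ misses.*

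**Proof:** Let $B=A^\star/b$. On a false alarm $\mathbf v^tB\mathbf v\ge1$, so $\mathbf v\ne0$. Eq. (4) is the orthogonal projection onto the half-space $\{X:\mathbf v^tX\mathbf v\ge1\}$, which contains $B$. It moves the matrix by at least $1/(2\|\mathbf v\|^2)\ge1/8$, and hence lowers $\|A_\tau-B\|_{\mathrm F}^2$ by at least $1/64$. This bounds the false alarms. It also shows that the final matrix $\hat A$ has rank $r\le64\Gamma$ and Frobenius norm at most $2\sqrt\Gamma$. By Cauchy–Schwarz, $\operatorname{tr}\hat A\le16\Gamma$.

Since $A_\tau\preceq\hat A$ for all $\tau$, any two missed documents have $d^2_{\hat A}>\frac12$. If $r=0$ there are no misses. Otherwise map the missed documents by $\hat A^{1/2}$ into the $r$-dimensional range of $\hat A$. The balls of radius $1/\sqrt8$ around their images are disjoint. Their union has support function at most
$$\sqrt{\mathbf u^t\hat A\mathbf u}+\|\mathbf u\|/\sqrt8\ \le\ \sqrt{2\,\mathbf u^t(\hat A+I/8)\mathbf u}\ .$$
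It therefore lies in an ellipsoid with semi-axes $\sqrt{2(\lambda_i+1/8)}$, where the $\lambda_i$ are the nonzero eigenvalues of $\hat A$. Comparing volumes, the number of misses is at most
$$\prod_{i=1}^r\sqrt{2(1+8\lambda_i)}\le2^{r/2}e^{4\operatorname{tr}\hat A}\le e^{87\Gamma}\ .\qquad■$$

Thms. 1 and 3 give the upper bounds in Eqs. (2) and (3).

## 5. Lower Bounds

### 5.1. Arbitrary Algorithms

We now show that each constant amount of squared Frobenius norm can hide about $\ln T$ bits, and that earlier documents can be arranged to read these bits one at a time. A query that turns out to be relevant attracts everything near it, so the queries must also be kept apart.

**Theorem 4** *Under Eq. (1), $M(F,b,T)\ge c\min\{T,\ F^2\ln T,\ e^{cF^2/b^2}\}$.*

The construction uses the Gilbert–Varshamov bound for binary linear codes of relative distance $3/8$ (MacWilliams & Sloane, 1977). It takes the following form because $1-H(3/8)>1/25$, where $H$ is the binary entropy.

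**Lemma 5** *For all integers $k\ge1$ and $0\le r\le k/25$ there is a set $G\subset\{\pm1\}^k$ of size $2^r$, closed under the coordinatewise product $\circ$, whose distinct elements differ in at least $3k/8$ coordinates.*

Write $\bar{\mathbf u}=\mathbf u/\sqrt k$. Distinct $\mathbf u,\mathbf u'\in G$ have $\bar{\mathbf u}\cdot\bar{\mathbf u}'\le1/4$, and therefore
$$\|\bar{\mathbf u}-\theta\bar{\mathbf u}'\|^2\ge1+\theta^2-\theta/2\ge1\qquad\text{for }\theta\in\{0,\tfrac12,1\}\ .\tag{6}$$

**Proof of Theorem 4:** Let $k=\lfloor F^2/(24b^2)\rfloor$ and take $G$ of size $2^{\lfloor k/25\rfloor}$. Let $\ell\ge2$ be the largest integer with $\ell2^{\ell+1}\le T$ and $\ell\le|G|$. Set
$$J=\left\lfloor\min\{2^{\ell-1},\ F^2/288,\ |G|/\ell\}\right\rfloor\ge1\ .$$
Choose distinct $\mathbf u_1,\ldots,\mathbf u_\ell\in G$, and distinct $\mathbf w_{ij}\in G$ for $i\le\ell$, $j\le J$. Let the vectors $\mathbf e_j$ for $j\le J$ and $\mathbf g_a$ for $a\in\{0,1\}^\ell$ together form an orthonormal basis of a further space.

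The secret is an injection $\sigma:\{1,\ldots,J\}\to\{0,1\}^\ell$. It defines a quadratic form on vectors with three blocks,
$$Q_\sigma(\mathbf v^1,\mathbf v^2,\mathbf v^3)=2\|\mathbf v^1\|^2+(b-1)\|\mathbf v^2\|^2+2\sum_{j=1}^J\big(\mathbf v^3\cdot(\mathbf e_j+\mathbf g_{\sigma(j)})\big)^2 .$$

The seed is $\mathbf 0$. For each $(i,a)$ with $a_i=1$ we present $\frac12\mathbf p_{ia}$ and then $\mathbf p_{ia}$, both relevant, where
$$\mathbf p_{ia}=(\bar{\mathbf u}_i,\ \mathbf 0,\ \mathbf g_a)\ .$$
We then present the $J\ell$ queries
$$\mathbf q_{ij}=(\bar{\mathbf u}_i,\ \bar{\mathbf w}_{ij},\ \mathbf e_j)\ ,$$
where $\mathbf q_{ij}$ is relevant iff $\sigma(j)_i=1$. The stream has $\ell2^\ell+J\ell\le T$ rounds.

We first check condition (i). We have $Q_\sigma(\frac12\mathbf p_{ia})\le1\le b-1$, which covers the opening documents. If $\mathbf q_{ij}$ is relevant, then $\mathbf p_{i\sigma(j)}$ has been presented, and $Q_\sigma(\mathbf q_{ij}-\mathbf p_{i\sigma(j)})=b-1$.

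For condition (ii), let $\mathbf q_{ij}$ be irrelevant and $\mathbf p$ relevant. The second block contributes at least $b-1$ to $Q_\sigma(\mathbf q_{ij}-\mathbf p)$, by Eq. (6). The other blocks contribute at least $2$:

- If $\mathbf p$ is the seed, or its first index differs from $i$, this follows from Eq. (6) in the first block.
- If $\mathbf p$ is $\mathbf p_{ia}$ or $\frac12\mathbf p_{ia}$, then $a_i=1$, so $a\ne\sigma(j)$. The $j$'th term of the sum contributes $2$.
- If $\mathbf p=\mathbf q_{ij'}$ with $j'\ne j$, the $j$'th term again contributes $2$.

Dividing all documents by $\sqrt3$ and multiplying the form by $3$ puts the stream in the unit ball. The resulting matrix satisfies
$$\|A^\star\|_{\mathrm F}^2=9\big(4k+(b-1)^2k+16J\big)\le12kb^2+144J\le F^2\ .$$

Now draw $\sigma$ uniformly. There are at least $2^{(\ell-1)J}\ge2^{J\ell/2}$ injections. The documents do not depend on $\sigma$, and the labels of the queries spell it out. Hence the mistakes of a deterministic algorithm on the queries, viewed as $J\ell$ bits, determine $\sigma$ and have entropy at least $J\ell/2$. Let $\mu$ be the expected fraction of queries on which it errs. Subadditivity and concavity of entropy give $H(\mu)\ge\frac12$, so $\mu>\frac1{10}$. By averaging, every randomized algorithm makes at least $J\ell/10$ expected mistakes for some $\sigma$.

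It remains to estimate $J\ell$. If $\ell=|G|$ then $J\ell=|G|$. Otherwise $(\ell+1)2^{\ell+2}>T$, which gives $\ell2^{\ell-1}\ge T/12$ and $\ell\ge\frac13\ln T$. In both cases
$$J\ell\ge\tfrac12\min\{T/12,\ F^2\ln T/864,\ |G|\}\ .$$
The theorem follows because $|G|=e^{\Omega(F^2/b^2)}$. ■

### 5.2. Algorithms with a Single Pseudo-Metric

A learner can be certain that a document has a close predecessor without knowing which one. To accept that document, a single pseudo-metric must commit to a predecessor. The adversary can then test this commitment in another part of the space.

**Theorem 6** *Under Eq. (1), $M_1(F,b,T)\ge c\min\{T,\ e^{cF^2/b^2}\}$.*

**Proof:** Let $k=\lfloor F^2/(300b^2)\rfloor$. Take $G$ from Lemma 5, with $|G|$ the largest power of two not exceeding $\min\{T/4,\ 2^{k/25}\}$. Then $|G|\ge2$. Each secret $\mathbf s\in G$ defines a form on $\mathbb R^k\times\mathbb R^k\times\mathbb R$,
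$$Q_{\mathbf s}(\mathbf v^1,\mathbf v^2,\xi)=(b+1)\big(\|\mathbf v^1+\mathbf s\circ\mathbf v^2\|^2+\xi^2\big)\ .$$
For $\mathbf u\in G$ let $\mathbf p_{\mathbf u}=(\mathbf 0,\bar{\mathbf u},0)$ and $\mathbf q_{\mathbf u}=(\bar{\mathbf u},\mathbf 0,0)$. Let $\mathbf o=(\mathbf 0,\mathbf 0,1)$.

The seed is $\mathbf 0$. We present $\frac12\mathbf o$ and $\mathbf o$, and then $\frac12\mathbf p_{\mathbf u}$ and $\mathbf p_{\mathbf u}$ for every $\mathbf u$, all of them relevant. Condition (i) holds for every secret because $(b+1)/4\le b-1$.

We then play $|G|-1$ further rounds. In each we pick a $\mathbf z\in G$ for which $\mathbf q_{\mathbf z}$ has not been presented, and inspect the learner's current filter.

- If the filter would reject $\mathbf q_{\mathbf z}$, we present it as relevant. Condition (i) holds for every $\mathbf s$, since $Q_{\mathbf s}(\mathbf q_{\mathbf z}-\mathbf p_{\mathbf s\circ\mathbf z})=0$.
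- Otherwise some $\mathbf p\in P_\tau$ is within the learner's threshold of $\mathbf q_{\mathbf z}$. We present $\mathbf x=\mathbf o+\mathbf p-\mathbf q_{\mathbf z}$ as irrelevant. The filter accepts it, since $\mathbf x-\mathbf o=\mathbf p-\mathbf q_{\mathbf z}$.

The learner errs on each of these rounds.

We claim that each such $\mathbf x=(\mathbf x^1,\mathbf x^2,\xi)$ satisfies condition (ii) for all secrets except at most one. Since $\xi\ge1$, it is far enough from every relevant document whose last coordinate is $0$, including later ones. The only other relevant documents are $\frac12\mathbf o$ and $\mathbf o$. For them it suffices that $\|\mathbf x^1+\mathbf s\circ\mathbf x^2\|\ge1$. We have
$$\mathbf x^1+\mathbf s\circ\mathbf x^2=\begin{cases}-\bar{\mathbf z}&\text{if }\mathbf p\in\{\mathbf 0,\frac12\mathbf o,\mathbf o\},\\ \bar{\mathbf z}'-\bar{\mathbf z}&\text{if }\mathbf p=\mathbf q_{\mathbf z'},\text{ where }\mathbf z'\ne\mathbf z,\\ \theta\,\mathbf s\circ\bar{\mathbf u}-\bar{\mathbf z}&\text{if }\mathbf p=\theta\mathbf p_{\mathbf u},\text{ where }\theta\in\{\frac12,1\}.\end{cases}$$
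By Eq. (6) the norm is at least $1$, except in the last case when $\mathbf s=\mathbf u\circ\mathbf z$. This proves the claim. After $|G|-1$ rounds, some secret therefore separates the whole stream.

The stream has $3|G|+1\le T$ rounds, and its documents have squared norm at most $5$. After rescaling to the unit ball,
$$\|A^\star\|_{\mathrm F}^2=25(b+1)^2(4k+1)\le300kb^2\le F^2\ .$$
The learner is deterministic, so the stream can be fixed in advance. It forces $|G|-1\ge|G|/2$ mistakes. ■

This completes the proofs of Eqs. (2) and (3). To see the size of the gap, take $b=2$ and $T=\lfloor e^{cF^2/4}\rfloor$ with $F$ large. Every deterministic single-metric algorithm can be forced to make $\Omega(T)$ mistakes, while the voting filter makes $O(\ln^2T)$.

## 6. Filtering in Polynomial Time

### 6.1. Hardness for Targets of Rank Two

The pool of Fig. 1 can be exponentially large. We now show that no efficient algorithm comes close to its guarantee.

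We use the learning-with-errors (LWE) assumption. It states that there are a polynomially bounded modulus $q=q(k)\ge8$ and an integer noise distribution with two properties. First, the noise $e$ satisfies $|e|\le q/16$ except with negligible probability. Second, for a uniform secret $\mathbf s\in\mathbb Z_q^k$, polynomially many independent samples $(\mathbf a,\ \mathbf a\cdot\mathbf s+e\bmod q)$ with uniform $\mathbf a$ cannot be distinguished from uniform samples in polynomial time. Regev (2009) derived this from the worst-case quantum hardness of approximating lattice problems.

**Theorem 7** *Assume LWE and fix $b\ge2$. There is a polynomial $F(k)$ with the following property. For every polynomial time algorithm, every polynomial $T(k)\ge230kq$ and all large $k$, some stream of $T(k)$ documents in $\mathbb R^{k+2}$ forces at least $T(k)/3$ expected mistakes. The stream is separable by $(A^\star,b)$, where $A^\star$ has rank two and $\|A^\star\|_{\mathrm F}\le F(k)$.*

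**Proof:** Represent $\mathbb Z_q$ by $\{0,\ldots,q-1\}$ and define, over the reals,
$$W(\mathbf a,z,\xi)=\big(8(z-\mathbf a\cdot\mathbf s)/q,\ \xi\big),\qquad A^\star=(b-1)W^tW\ .$$
The document $(\mathbf 0,iq/8,\xi)$ has image $(i,\xi)$ whatever the secret is. Using such documents we first present a relevant comb. Its spine has the images $(i,2)$ for integers $|i|\le8kq$. Its teeth have the images $(i,1)$ and $(i,0)$ for those $i$ that are multiples of $8$. The comb has at most $23kq$ points. Starting from the seed $\mathbf 0$, we order them so that each image is at distance $1$ from an earlier one.

On each remaining round we take a fresh sample $(\mathbf a,z)$ and a fair bit $\nu$. We present
$$(\mathbf a,\ (z+\nu\lfloor q/2\rfloor)\bmod q,\ 0)$$
and call it relevant iff $\nu=0$.

Suppose that the samples are LWE samples and all noise terms satisfy $|e|\le q/16$. A relevant sample then has its image within $\frac12$ of the tip of a tooth. An irrelevant one has its image at height $0$ and within $1$ of $8\mathbb Z+4$, hence at distance at least $2$ from every relevant image. Since $4(b-1)\ge b+1$, the stream is separable. Dividing the documents by $3kq^2$ puts them in the unit ball. The rescaled $A^\star$ has norm polynomial in $k$, independently of $T$.

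If the samples are uniform, then $\nu$ is independent of everything the learner has seen, and it errs with probability $\frac12$. Whether it errs on a randomly chosen sample round is an efficient test. Its error probability on LWE samples is therefore $\frac12-o(1)$. The sample rounds make up at least $0.9\,T$ of the stream, and the stream is separable with probability $1-o(1)$. Some separable stream thus forces $T/3$ expected mistakes. ■

Rank two is the smallest rank for which this can happen. If $A^\star=\mathbf w\mathbf w^t$, the relevant values of $\mathbf w\cdot\mathbf x$ span an interval $[\alpha,\alpha']$ with gaps of at most $\sqrt{b-1}$. The irrelevant values then lie at least $\sqrt{b+1}$ outside it. So $1+(\mathbf w\cdot\mathbf x-\alpha)(\alpha'-\mathbf w\cdot\mathbf x)$ separates the stream with margin $1$, and the Perceptron with kernel $(1+\mathbf x\cdot\mathbf x')^2$ makes $O(1+F^2)$ mistakes.

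### 6.2. A Kernel for Topics with Few Clusters

The topic in Thm. 7 has only polynomially many clusters, but its target has a very large eigenvalue. We now show that such hardness requires a large eigenvalue.

Say that a stream has *$N$ clusters* under $(A^\star,b)$ if two conditions hold. Every irrelevant document is at squared distance at least $b$ from every relevant one. Moreover, there is a set $S$ of at most $N$ relevant documents such that every relevant document is within squared distance $b/2$ of $S$. The learner knows neither $S$ nor $A^\star$.

**Theorem 8** *Suppose that the stream has $N$ clusters under $(A^\star,b)$ and that $A^\star\preceq\lambda bI$. Let $\beta=4\ln(2N)$. The Perceptron with kernel*
$$K(\mathbf x,\mathbf x')=(1+\mathbf x\cdot\mathbf x')^2\,e^{2\beta\lambda\,\mathbf x\cdot\mathbf x'}$$
*makes at most $2^{10}\,(1+4\|A^\star\|_{\mathrm F}^2/b^2)\,(2N)^{16\lambda+6}$ mistakes.*

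The proof exhibits a separator and applies the classical mistake bound.

**Lemma 9** (Novikoff, 1962) *If $\|\phi(\mathbf x_\tau)\|\le R$ and $y_\tau\,\mathbf w\cdot\phi(\mathbf x_\tau)\ge\gamma>0$ for all $\tau$, then the Perceptron on the features $\phi$ makes at most $R^2\|\mathbf w\|^2/\gamma^2$ mistakes.*

The separator is a soft minimum over neighbors. All the squared distances from $\mathbf x$ share the same quadratic term in $\mathbf x$, so this term can be removed from the exponential weights. As a result the Frobenius norm is paid for only once.

**Proof of Theorem 8:** Let $B=A^\star/b$ and $\delta_{\mathbf p}=d_B^2(\mathbf x,\mathbf p)$. Define
$$f(\mathbf x)=\sum_{\mathbf p\in S}e^{\beta(2\mathbf x^tB\mathbf p-\mathbf p^tB\mathbf p)}\big(\tfrac34-\delta_{\mathbf p}\big)=e^{\beta\mathbf x^tB\mathbf x}\sum_{\mathbf p\in S}e^{-\beta\delta_{\mathbf p}}\big(\tfrac34-\delta_{\mathbf p}\big)\ .\tag{7}$$

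The second expression gives the margin. If $\mathbf x$ is irrelevant, every term is negative. If $\mathbf x$ is relevant, one term of the sum is at least $e^{-\beta/2}/4$. Every term is at least $-e^{-3\beta/4}/(e\beta)$, because $ue^{-\beta u}\le1/(e\beta)$. Since $e^{-\beta/4}=1/(2N)$ and $2e\beta\ge8$, we get $f(\mathbf x)\ge e^{-\beta/2}/8$. Thus, with $\gamma=e^{-\beta/2}/16$, we have $y_\tau(f(\mathbf x_\tau)-\gamma)\ge\gamma$ on every round.

The first expression gives the norm. Let $\tilde{\mathbf x}=(1,\mathbf x)$ and let $\psi$ be a feature map of the kernel $e^{2\beta\lambda\mathbf x\cdot\mathbf x'}$. Then $\phi(\mathbf x)=\tilde{\mathbf x}\tilde{\mathbf x}^t\otimes\psi(\mathbf x)$ is a feature map of $K$, and we may take $R^2=4e^{2\beta\lambda}$. Write $\frac34-\delta_{\mathbf p}=\tilde{\mathbf x}^tZ_{\mathbf p}\tilde{\mathbf x}$ with $Z_{\mathbf p}$ symmetric. Then
$$\|Z_{\mathbf p}\|_{\mathrm F}^2=(\tfrac34-\mathbf p^tB\mathbf p)^2+2\|B\mathbf p\|^2+\|B\|_{\mathrm F}^2\le1+4\|B\|_{\mathrm F}^2\ .$$
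The term of $\mathbf p$ in the first sum of Eq. (7) is the inner product of $\phi(\mathbf x)$ with
$$e^{-\beta\mathbf p^tB\mathbf p}\,Z_{\mathbf p}\otimes\psi(B\mathbf p/\lambda)\ .$$
Since $\|B\mathbf p/\lambda\|\le1$, we have $\|\psi(B\mathbf p/\lambda)\|^2\le e^{2\beta\lambda}$. The constant function $1$ is represented by a unit vector. Hence $f-\gamma$ is represented by a vector $\mathbf w$ with
$$\|\mathbf w\|^2\le4N^2e^{2\beta\lambda}(1+4\|B\|_{\mathrm F}^2)\ .$$
Lemma 9 and $e^\beta=(2N)^4$ give the stated bound. ■

For bounded $\lambda$, this algorithm runs in polynomial time and its mistake bound depends on neither $T$ nor the dimension. Our last result shows that no choice of kernel can make the exponent in this margin analysis much smaller than $\sqrt\lambda$. It uses a Fourier argument in the style of Blum et al. (1994).

**Theorem 10** *For all large integers $k$ and $g$ there is a finite set $\mathcal X$ of documents with the following property. For every map $\phi$ from $\mathcal X$ to the unit ball of a Hilbert space, some stream in $\mathcal X$ meets the conditions of Thm. 8 with*
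$$N=(g+1)^k,\qquad\lambda=\Theta(g^2),\qquad\|A^\star\|_{\mathrm F}^2/b^2=O(kg^4),$$
*and has margin at most $2^{-\Omega(kg)}=N^{-\Omega(\sqrt\lambda/\ln\lambda)}$ under $\phi$.*

**Proof:** View the code $G$ of Lemma 5, of size $2^{\lfloor k/25\rfloor}$, as a subspace of $\mathbb F_2^k$. Its dual $G^\perp$ has $2^k/|G|$ words. By counting Hamming balls, some word $\mathbf h$ is at distance at least $c'k$ from $G^\perp$, where $c'>0$ is absolute.

Let $\mathcal X=(\{0,1\}^g)^k$, to be divided by $\sqrt{kg}$. For nonzero $\mathbf s_1,\ldots,\mathbf s_k\in\{0,1\}^g$ let
$$W\mathbf x=(\mathbf s_1\cdot\mathbf x^1,\ldots,\mathbf s_k\cdot\mathbf x^k)\in\{0,\ldots,g\}^k .$$
The stream consists of all $\mathbf x$ with $W\mathbf x\bmod2\in G^\perp$, which are relevant, and all $\mathbf x$ with $W\mathbf x\bmod2\in G^\perp+\mathbf h$, which are irrelevant. There are at most $(g+1)^k$ distinct images, and images with opposite labels are at squared distance at least $c'k$. After rescaling, $A^\star=(bg/c')W^tW$ meets the conditions. It has $k$ nonzero eigenvalues, each at most $bg^2/c'$.

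For uniform $\mathbf x$ the word $W\mathbf x\bmod2$ is uniform. The uniform distribution on relevant documents therefore has density $\sum_{\mathbf u\in G}(-1)^{\mathbf u\cdot W\mathbf x}$ with respect to the uniform distribution on $\mathcal X$. For irrelevant documents each term gains the sign $(-1)^{\mathbf u\cdot\mathbf h}$. The margin is at most half the distance between the two class means of $\phi$, and hence at most
$$\sum_{\mathbf u\in G\setminus\{\mathbf 0\}}\big\|\hat\phi(u_1\mathbf s_1,\ldots,u_k\mathbf s_k)\big\|\ ,$$
where $\hat\phi$ is the Fourier transform of $\phi$ on $\mathbb F_2^{kg}$.

Draw the $\mathbf s_i$ independently and uniformly among the nonzero vectors. For $\mathbf u\ne\mathbf 0$, the argument of $\hat\phi$ takes each value with probability at most $(2^g-1)^{-3k/8}$. By Parseval's identity and Jensen's inequality, each term has expectation at most $(2^g-1)^{-3k/16}$. For some choice of the $\mathbf s_i$ the sum is therefore at most $2^{k/25}(2^g-1)^{-3k/16}=2^{-\Omega(kg)}$. ■

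In this construction the Frobenius norm is only polylogarithmic in $N$ for fixed $g$. The best exponent of $N$ that a margin bound for a fixed kernel can give is thus between $\Omega(\sqrt\lambda/\ln\lambda)$ and $O(\lambda)$. We leave its exact order open.
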